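\documentclass[aip,reprint]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Arbitrarily small adversarial kicks destroy stable synchronization near onset in large Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This study asks what can be achieved in the Kuramoto model by an attacker who knows all phases and frequencies and, at regular intervals, shifts each phase by at most $\epsilon$. We consider all-to-all coupling and a positive, symmetric, analytic frequency density with a unique nondegenerate maximum, such as a Gaussian or a Lorentzian. We prove that there is a coupling $K_1$, strictly above the critical coupling $K_c$, with the following property. For $0<K<K_1$, every $\epsilon>0$, and all sufficiently large populations, any phase configuration can be driven exactly to any other in a time independent of the population size, and the order parameter can be held below $\epsilon$ forever. The constant $K_1$ is not explicit, and both conclusions fail at strong coupling. The mechanism is an echo of the drifting oscillators: for $K_c<K<K_1$, the uncontrolled continuum equation has an orbit that leads, in the weak topology, from the stable synchronized state to the unstable incoherent state. Enhancement behaves differently. For fixed $K<K_c$, the largest root-mean-square order parameter that small kicks can sustain in a large population is of order $\sqrt{\epsilon}$. Permanent suppression near onset extends to Erd\H{o}s--R\'enyi networks of large but bounded mean degree.
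\end{abstract}

\maketitle

\begin{quotation}
A stable collective rhythm is expected to withstand any disturbance that is weak enough. This study shows that the expectation fails for the standard model of synchronization just above its threshold, when the population is large and the disturbance is designed with full knowledge of the system. Most oscillators there drift past the synchronized cluster. Tiny nudges can slowly write a pattern into their phases that leaves almost no trace in the collective signal. Later the pattern comes into focus and dissolves the cluster, after which equally tiny nudges keep it from forming again.
\end{quotation}

\section{Introduction}

In the Kuramoto model, a population with a symmetric unimodal frequency distribution begins to synchronize at a critical coupling $K_c$ \cite{kuramoto,strogatz}. Above $K_c$, incoherence is unstable and a partially locked state appears, whose nonlinear stability is now a theorem \cite{chiba,dietert,dfg,df}. Methods for suppressing this state include strong resetting pulses \cite{tass}, mean-field feedback \cite{rosenblum,tukhlina}, and Hamiltonian control \cite{gjata}. Some feedback signals fade once suppression has been achieved \cite{tukhlina}, but they are not small while the synchronized state is being removed.

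Nagahama \textit{et al.}~\cite{nagahama} proposed to control synchronization with small repeated phase kicks that follow the sign of the gradient of the order parameter. Takemoto~\cite{takemoto} analyzed this rule under an Ott--Antonsen (OA) closure. That analysis predicts a response linear in the kick size $\epsilon$ below $K_c$. Above $K_c$, it predicts that a stable synchronized state survives small desynchronizing kicks, and that finite systems escape to it. These predictions concern one rule, and greedy rules need not be optimal, as O'Keeffe~\cite{okeeffe} found for the minimum-time synchronization of identical oscillators. The question behind the adversarial approach therefore remains: how large must kicks be to destroy synchronization, whatever rule is used?

In this paper, we show that just above onset no positive kick size is required. For a class of analytic frequency densities that contains the Gaussian of Ref.~\cite{nagahama} and the Lorentzian of Ref.~\cite{takemoto}, large all-to-all populations are completely controllable by arbitrarily small kicks on an interval $0<K<K_1$ with $K_1>K_c$ (Theorem~\ref{th:main}). The proof rests on a heteroclinic orbit from synchronization to incoherence (Theorem~\ref{th:echo}). We then show that strong coupling does protect synchronization (Proposition~\ref{pr:strong}), that the optimal sustained enhancement below $K_c$ is of order $\sqrt\epsilon$ (Theorem~\ref{th:sqrt}), and that suppression persists on sparse random networks of large mean degree (Theorem~\ref{th:net}). No closure assumption is made.

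Several earlier ideas enter the proofs. We use the M\"obius structure of the phase dynamics \cite{marvel} and the contour shift of Ott and Antonsen \cite{oa08,oa09}. Echoes in the Kuramoto model, including the role of the second harmonic, were described below $K_c$ by Ott \textit{et al.}~\cite{echo}. Solutions with prescribed asymptotics near incoherence were built by Benedetto \textit{et al.}~\cite{bcm}. The search for a pulse that lands between two opposite outcomes follows Winfree's singular stimulus \cite{winfree,tass}, and the passage from chains of orbits to small controls is classical in finite dimension \cite{ck}. What is new here, to our knowledge, is that the population can generate such a pulse itself, starting arbitrarily close to its stable state.

\section{Model}
\label{sec:model}

We study $N$ oscillators obeying
\begin{equation}
\dot\theta_j=\omega_j+\IM\bigl(Ve^{-i\theta_j}\bigr),\qquad V=KZ,
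\label{eq:model}
\end{equation}
where $Z=N^{-1}\sum_l e^{i\theta_l}$ and $R=|Z|$. Fix $\tau>0$. An \textit{$\epsilon$-attack} is any sequence of updates
\begin{equation}
\theta_j\leftarrow\theta_j+\xi_j,\qquad |\xi_j|\le\epsilon,
\end{equation}
applied at the times $\tau,2\tau,\dots$. The kicks $\xi_j$ may depend on time and on all phases and frequencies. The rule of Ref.~\cite{nagahama} is one example.

We assume throughout that the empirical distribution $g_N$ of the frequencies converges weakly to a density $g$ as $N\to\infty$. This holds almost surely for independent samples. We also assume that $g$ is positive and even, that $g(\omega)<g(0)$ for $\omega\ne0$, and that $g''(0)<0$. Finally, for some $a>0$, $g$ is holomorphic near the strip $|\IM\zeta|\le a$, with $|g(\zeta)|\le C/(1+|\zeta|^2)$ there. The critical coupling is $K_c=2/[\pi g(0)]$.

It is convenient to replace kicks by a control $u_j(t)$, with $|u_j|\le\gamma$, added to the right side of Eq.~\eqref{eq:model}. The coupling term is $2K$-Lipschitz in the maximum norm, which gives two conversions.
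\begin{itemize}
\item[(K1)] A controlled trajectory is reproduced exactly at the kick times by an attack of size $\gamma\tau e^{2K\tau}$, and within that distance at other times. Each kick simply returns the phases to the trajectory.
\item[(K2)] An $\epsilon$-attack stays within $\epsilon$ of a controlled trajectory with $\gamma=(\tau^{-1}+2K)\epsilon$. This is obtained by spreading each kick linearly over the preceding interval.
\end{itemize}

The continuum equation is
\begin{equation}
\partial_tf+\partial_\theta\bigl[(\omega+\IM(Ve^{-i\theta}))f\bigr]=0,
\label{eq:pde}
\end{equation}
with $V=K\int e^{i\theta}df$. For every real $K$ it defines a flow $S_t$ on probability measures on $\mathbb T\times\mathbb R$. Each $S_t$ is weakly continuous, and empirical measures of Eq.~\eqref{eq:model} are solutions \cite{lancellotti,df}. Convergence of measures always means weak convergence, which can be tested on the \textit{moments} $\int e^{il\theta+i\nu\omega}df$. We metrize it by the transport distance with cost $|\theta-\theta'|+\min(|\omega-\omega'|,1)$. The measures with frequency marginal $g$ form a compact set $\mathcal P_g$.

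\section{M\"obius reduction and slow-mode equation}
\label{sec:reduction}

Regard $V(t)$ first as a given bounded field. The variable $z=e^{i\theta}$ obeys
\begin{equation}
\dot z=i\zeta z+\tfrac12(V-\bar Vz^2)
\label{eq:ric}
\end{equation}
with $\zeta=\omega$. We also allow $\zeta=\omega+iy$. When $y(t-s)\ge0$, the map from time $s$ to time $t$ is a M\"obius self-map of the unit disk, $M^\zeta_{s,t}(z)=\sum_nc_nz^n$, and (Appendix~\ref{app:A})
\begin{equation}
|c_n|\le e^{-y(t-s)}\qquad(n\ge1).
\label{eq:cn}
\end{equation}
As a result, a smooth pattern of phases is invisible in both the far past and the far future, whatever the field does.

\begin{lemma}
\label{le:mix}
Let $h_1,\dots,h_{n_0}\in C_c^\infty(\mathbb R)$. Transport the signed density $\pi^{-1}\RE\sum_nh_n(\omega)e^{-in\theta}$ from time $0$ by the field $V$. Each of its moments is $O((1+|t|)^{-k})$ for every $k$, uniformly in $V$. Its order parameter is $\sum_n\int h_nc_n\,d\omega$, where $c_n$ are the coefficients of $M^\omega_{0,t}$.
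\end{lemma}

For $y>0$, the orbit of $0$ stays in a disk of radius less than $1$ that depends only on $y$ and $\sup|V|$. By Eq.~\eqref{eq:cn}, the limit $m(\zeta,t)=\lim_{s\to-\infty}M^\zeta_{s,t}(0)$ therefore exists, and
\begin{gather}
m(\zeta,t)=\tfrac12\int_0^\infty e^{i\zeta s}(V-\bar Vm^2)(t-s)\,ds,
\label{eq:duhamel}\\
|m(\zeta,t)-M^\zeta_{s,t}(0)|\le Ce^{-y(t-s)}|m(\zeta,s)|.
\label{eq:forget}
\end{gather}
The function $m$ is bounded and holomorphic in $\zeta$, so it has boundary values for almost every real $\omega$. Let $f^V(t)\in\mathcal P_g$ be the OA state whose phase distribution at frequency $\omega$ is the Poisson kernel with mean $m(\omega,t)$, or a point mass if $|m|=1$. M\"obius maps carry Poisson kernels to Poisson kernels, so $f^V$ is transported by $V$. Shifting the contour to $\Gamma=\mathbb R+ia$ gives, for $l\ge0$,
\begin{equation}
\int e^{il\theta+i\nu\omega}df^V(t)=\int_\Gamma g\,e^{i\nu\zeta}m^l\,d\zeta.
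\label{eq:mom}
\end{equation}
We write $\G[V](t)=\int_\Gamma g\,m\,d\zeta$ for the order parameter of $f^V$, so that $|\G|\le1$. By Eqs.~\eqref{eq:forget} and~\eqref{eq:mom}, $f^V(t)$ is continuous under bounded, locally uniform convergence of $V$. The functions $\G[V]$ are equicontinuous in $t$ when $\sup|V|$ is bounded.

If a pattern with order parameter $F(t)$ is added to $f^V$, self-consistency reads
\begin{equation}
V=K\bigl(\G[V]+F\bigr).
\label{eq:sc}
\end{equation}
A \textit{solution} of Eq.~\eqref{eq:sc} will mean a bounded solution on $\mathbb R$ or on a half-line $(-\infty,T]$, with $F$ bounded. For a real constant field $x$, solving for the fixed point of Eq.~\eqref{eq:ric} gives Kuramoto's function
\begin{align}
\G[x]&=x\int_{-1}^1g(xs)\sqrt{1-s^2}\,ds\nonumber\\
&=x\bigl(K_c^{-1}-c_gx^2+O(x^4)\bigr),
\label{eq:kur}
\end{align}
with $c_g=-\pi g''(0)/16>0$. Put $\mu=K_c^{-1}-K^{-1}$. For small $\mu>0$ there is a unique small positive constant solution $v$ of Eq.~\eqref{eq:sc} with $F=0$, and $\mu\sim c_gv^2$. The measure $f^v$ is the usual partially locked state, and $f^0$ is the incoherent state.

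\begin{lemma}
\label{le:small}
If $F=0$ and $K\le K_c$, with negative $K$ allowed, the only solution of Eq.~\eqref{eq:sc} is $V=0$. Consequently $\sup|V|\to0$, uniformly over all solutions, as $|K-K_c|+\sup|F|\to0$.
\end{lemma}

Near $K_c$ the dynamics is governed by the slow mode
\begin{equation}
q[V](t)=\int_\Gamma\frac{g\,m}{-i\zeta}\,d\zeta.
\end{equation}
Let $\hat h(t)=\int h(\omega)e^{i\omega t}d\omega$. Since $\int_\Gamma g\,d\zeta/(-i\zeta)=\int_0^\infty\hat g=2/K_c$, Eqs.~\eqref{eq:ric} and~\eqref{eq:sc} give the exact equation
\begin{equation}
\dot q=F+\mu V-\mathcal C[V],\quad
\mathcal C[V]=\frac{\bar V}{2}\int_\Gamma\frac{g\,m^2}{-i\zeta}\,d\zeta.
\label{eq:slow}
\end{equation}
Define $\|V\|_t=\sup_{s\ge0}e^{-bs}|V(t-s)|$, with $b>0$ fixed in Appendix~\ref{app:B}. The next lemma says that $V$ is slaved to $q$.

\begin{lemma}
\label{le:slave}
There are $\kappa_0>0$ and $C$ with the following property. Let $V$ solve Eq.~\eqref{eq:sc}, and let $W$ solve it with the same $K$ and with $F=0$. Put $d=q[V]-q[W]$. If $\delta=|\mu|+\sup|V|^2+\sup|W|^2$ is small enough, then
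\begin{equation}
\|V-W-\kappa_0d(t)\|_t\le C\|F\|_t+C\delta|d(t)|,
\label{eq:slave}
\end{equation}
where $\kappa_0d(t)$ is regarded as a constant function.
\end{lemma}

\begin{proposition}
\label{pr:eq}
There is $K_0>K_c$ such that the following holds for every real $K<K_0$ and every $f\in\mathcal P_g$. There are $f_n\to f$ and $t_n\ge0$ such that $S_{t_n}f_n$ converges to $f^0$ or, if $K>K_c$, possibly to a rotation of $f^v$.
\end{proposition}

Lemmas~\ref{le:mix} and~\ref{le:small} are proved in Appendix~\ref{app:A}, and the other two statements in Appendix~\ref{app:B}.

\section{Analytical results: All-to-all case}

\subsection{Controllability beyond the critical coupling}

\begin{theorem}
\label{th:main}
Under the assumptions of Sec.~\ref{sec:model}, there is $K_1=K_1(g)>K_c$ with the following property. For $0<K<K_1$, $\tau>0$, and $\epsilon>0$, there are $T$ and $N_0$ such that, for all $N\ge N_0$ and every initial configuration:
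\begin{itemize}
\item[(a)] every prescribed configuration is reached exactly by some $\epsilon$-attack, at a kick time no later than $T$;
\item[(b)] some $\epsilon$-attack gives $R(t)\le\epsilon$ for all $t\ge T$.
\end{itemize}
\end{theorem}

The coupling is fixed before $\epsilon$, and $K_1$ does not depend on $\epsilon$. The kicks may therefore be arbitrarily weak compared with the restoring force of the synchronized state. They cannot overpower that force, so the attack has to use the following orbit of the uncontrolled system.

\begin{theorem}
\label{th:echo}
There is $K_1\in(K_c,K_0)$ such that, for $K_c<K<K_1$, Eq.~\eqref{eq:pde} has a solution $f(t)\in\mathcal P_g$, $t\in\mathbb R$, with
\begin{equation}
\lim_{t\to-\infty}f(t)=f^v,\qquad\lim_{t\to+\infty}f(t)=f^0
\end{equation}
in the weak topology.
\end{theorem}

The proof is in Appendix~\ref{app:C}; its idea is as follows. We place two patterns on drifting oscillators. A first harmonic of amplitude $\alpha$ produces a pulse in the field, but to leading order it leaves $q$ unchanged once it has passed. A second harmonic of amplitude $\beta$ sits at half the frequency of the pulse and is invisible by itself. The pulse converts it into a zero-frequency signal, which shifts $q$ by approximately $\alpha\beta$. When $v\ll\alpha^2$, the choices $\beta=\pm\alpha$ send the system toward opposite mean phases. An intermediate choice lands exactly on incoherence.

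This does not contradict the stability of $f^v$ \cite{dfg}. That result requires smallness in a weighted Fourier norm, in which a pattern that will echo at a late time is very large. An attacker only needs smallness in the weak topology, as we now show.

\subsection{From the continuum to finite populations}
\label{sec:finite}

Write $f\rightsquigarrow f'$ if, for every $\gamma>0$ and every neighborhood $U'$ of $f'$, there are a neighborhood $U$ of $f$ and a time $T$ with this property: every sufficiently large population whose empirical measure lies in $U$ can be driven into $U'$ at time $T$ with $|u_j|\le\gamma$. This relation is transitive.

\begin{lemma}
\label{le:shadow}
For any real $K$, if $f_n\to f$ and $S_{t_n}f_n\to f'$ with $t_n\ge0$, then $f\rightsquigarrow f'$.
\end{lemma}

\begin{proof}
Take $\eta<1$ such that $(1+4|K|)\eta\le\gamma$ and $U'$ contains the ball of radius $8\eta$ about $f'$. Fix $n$ with $f_n$ within $\eta^2/3$ of $f$ and $S_{t_n}f_n$ within $\eta$ of $f'$. Let $U$ be the ball of radius $\eta^2/3$ about $f$.

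By continuity of $S_{t_n}$, for large $N$ there is an uncontrolled \textit{virtual} population $(\theta_j',\omega_j')$ of size $N$ that starts within $\eta^2/3$ of $f_n$ and ends within $\eta$ of $S_{t_n}f_n$. Let $Z'(t)$ be its order parameter. An optimal transport between two empirical measures of equal size is a pairing. After relabeling, all but at most $\eta N$ of the real oscillators thus satisfy $|\theta_j-\theta_j'|+|\omega_j-\omega_j'|\le\eta$ at time $0$.

For these oscillators, prescribe that $\theta_j-\theta_j'$ stays constant. For the others, prescribe $\dot\theta_j=\omega_j+K\IM(Z'e^{-i\theta_j})$. Then $|Z-Z'|\le3\eta$ at all times, so the required controls satisfy $|u_j|\le\eta+4|K|\eta\le\gamma$. At time $t_n$ the two populations are within $\eta+(\pi+1)\eta<6\eta$ of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $K_1$ from Theorem~\ref{th:echo}. Choose $\gamma$ with $\gamma\tau e^{2K\tau}=\epsilon/2$, and put $\rho=\min\{\epsilon/8,\gamma/(4K)\}$ and $L_0=2\pi/\gamma$. Call a configuration \textit{$\rho$-quiet} if
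\begin{equation}
\Bigl|\frac1N\sum_je^{i(\theta_j+\omega_jt)}\Bigr|<\rho\quad\text{for }|t|\le L_0+\tau.
\label{eq:quiet}
\end{equation}
Weak convergence implies locally uniform convergence of Fourier transforms. Hence all empirical measures close enough to $f^0$ are $\rho$-quiet.

\textit{Reaching a quiet configuration.} For $K>K_c$, Theorem~\ref{th:echo} and Lemma~\ref{le:shadow}, with $f_n=f(-n)$ and $t_n=2n$, give $f^v\rightsquigarrow f^0$. The same holds for every rotation of $f^v$. By Proposition~\ref{pr:eq} and transitivity, $f\rightsquigarrow f^0$ for every $f\in\mathcal P_g$ and every $K<K_1$. Finitely many of the resulting open neighborhoods cover $\mathcal P_g$. Since $g_N\to g$, for large $N$ their union contains the empirical measure of every configuration. So every configuration can be made $\rho$-quiet in a time bounded independently of $N$.

\textit{Staying quiet.} Start from a $\rho$-quiet configuration, and let $L\in[L_0,L_0+\tau]$. Take $X_j$ independent and uniform on $[-\pi,\pi]$, and prescribe
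\begin{equation}
\theta_j(t)=\theta_j(0)+\omega_jt+X_jt/L,\qquad0\le t\le L.
\label{eq:stage}
\end{equation}
Then $|\mathbb EZ(t)|<\rho$, and $Z(t)$ has variance at most $1/N$. Its modulus of continuity is at most $N^{-1}\sum_j\min\{2,(|\omega_j|+\gamma)|s|\}$, which tends to $0$ with $s$ uniformly in $N$. By Chebyshev's inequality on a finite grid of times, $R\le2\rho$ on $[0,L]$ with probability tending to one. On this event the required controls satisfy $|u_j|\le\pi/L+2K\rho\le\gamma$. The endpoint $\theta(L)$ is uniformly distributed on $\mathbb T^N$. By the same argument it is $(\rho/2)$-quiet with probability tending to one. Both limits are uniform in $L$ and in the starting configuration.

Choose a successful realization, and repeat indefinitely, taking each $L$ so that the stage ends at a kick time. By (K1), the corresponding attack has $R\le2\rho+\epsilon/2\le3\epsilon/4$. This proves (b).

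\textit{Reaching a target.} The initial configuration can be made quiet at some bounded time $t_1$. By the previous step, the configurations reachable at time $t_1+L$ fill more than half of $\mathbb T^N$. Time reversal replaces $(\omega_j,K)$ by $(-\omega_j,-K)$, and Proposition~\ref{pr:eq} applies to $-K$. Hence the configurations from which the target is reachable in time $t_2+L$ also fill more than half of $\mathbb T^N$, for some bounded $t_2$. The two sets intersect. Choosing $L$ with $t_1+t_2+2L\in\tau\mathbb Z$ and applying (K1) proves (a).
\end{proof}

\subsection{Limits of small kicks}

Some upper bound on $K$ is necessary in Theorem~\ref{th:main}. This follows from a standard majority-cluster argument \cite{haryoo,bronski}.

\begin{proposition}
\label{pr:strong}
Suppose that $\int_{-\Omega}^\Omega g>4/5$ and $K\ge3.8\,\Omega$. There is $\epsilon_0>0$, independent of $N$, such that for large $N$ every $\epsilon_0$-attack starting from equal phases has $R(t)\ge11/25$ for all $t$.
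\end{proposition}

For a Lorentzian of half-width $\Delta$ one may take $\Omega=3.1\Delta$, so the proposition covers $K\ge6K_c$.

\begin{proof}
At least $4N/5$ oscillators have $|\omega_j|\le\Omega$. Let $\ell$ be the diameter of their lifted phases. Comparing the two extreme ones gives, between kicks and for $\ell<\pi$,
\[
\dot\ell\le2\Omega-2K\sin\tfrac\ell2\,\bigl(\tfrac45\cos\tfrac\ell2-\tfrac15\bigr).
\]
At $\ell_0=2\arccos(4/5)$ the right side is $2\Omega-66K/125<0$. It is therefore at most some $-c<0$ on an interval $[\ell_0-\eta,\ell_0]$. A kick increases $\ell$ by at most $2\epsilon_0$. If $2\epsilon_0\le\min(\eta,c\tau)$, then $\ell\le\ell_0$ forever, and $R\ge\frac45\cdot\frac45-\frac15$.
\end{proof}

Theorem~\ref{th:main}(a) lets an attacker reach $R=1$ even below $K_c$. Unlike suppression, however, such enhancement cannot be maintained. Its optimal size has the following order.

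\begin{theorem}
\label{th:sqrt}
Let $0<K<K_c$. There are $c,C,\epsilon_0>0$, depending on $g$, $K$, and $\tau$, such that the following holds for $0<\epsilon<\epsilon_0$, $N\ge N_0(\epsilon)$, and every initial configuration. Every $\epsilon$-attack satisfies the first inequality below, and some $\epsilon$-attack satisfies the second:
\[
\limsup_{T\to\infty}\frac1T\int_0^T\!R^2dt\le C\epsilon,\qquad
\liminf_{T\to\infty}\frac1T\int_0^T\!R^2dt\ge c\epsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:D}. The optimal root-mean-square response is thus of order $\sqrt\epsilon$, much larger than the linear response predicted for the gradient rule \cite{takemoto}. It is attained by detuning the oscillators so that they refocus at intervals of order $1/\epsilon$.

\section{Extension to networks}

Consider a network with adjacency matrix $A$ and degree parameter $\langle k\rangle$,
\begin{equation}
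\dot\theta_j=\omega_j+\frac K{\langle k\rangle}\sum_lA_{jl}\sin(\theta_l-\theta_j).
\label{eq:net}
\end{equation}
Here $K/\langle k\rangle$ is the unnormalized coupling of Refs.~\cite{nagahama,takemoto}. We keep the actual network, without an annealed approximation, and assume that
\begin{equation}
\Bigl|\sum_{j,l}\Bigl(\frac{A_{jl}}{\langle k\rangle}-\frac1N\Bigr)x_jy_l\Bigr|\le\eta N
\label{eq:cut}
\end{equation}
for all $x,y\in[-1,1]^N$.

\begin{theorem}
\label{th:net}
For $0<K<K_1$, $\tau>0$, and $\epsilon>0$, there are $\eta>0$, $T$, and $N_0$ such that Theorem~\ref{th:main}(b) holds for Eq.~\eqref{eq:net} on every network of size $N\ge N_0$ that satisfies Eq.~\eqref{eq:cut}. This includes Erd\H{o}s--R\'enyi networks with edge probability $\langle k\rangle/N$ and $\langle k\rangle\ge30/\eta^2$, with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:main}(b) consists of stages of length at most some $T$. Each ends at a kick time in a $(\rho/2)$-quiet configuration. The first may start anywhere, and each later one may start at any $\rho$-quiet configuration. At the start of a stage, compute the all-to-all kicks for the current phases and apply them to the network.

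Expand the sine of a difference and apply Eq.~\eqref{eq:cut} twice. The two vector fields then differ by at most $2K\eta$ in the norm $N^{-1}\sum_j|\cdot|$. In this norm the all-to-all field is $2K$-Lipschitz. The two trajectories therefore differ by at most $\eta e^{2KT}$ during the stage. If $\eta e^{2KT}\le\rho/2$, the network ends the stage $\rho$-quiet, and $R\le3\epsilon/4+\rho/2\le\epsilon$ in all stages after the first.

The claim for random networks is standard \cite{gv}. It suffices to check $x,y\in\{\pm1\}^N$, and the diagonal contributes at most $1$ to Eq.~\eqref{eq:cut}. For $\eta\le1$ and large $N$, Bernstein's inequality bounds the failure probability for each pair by $2e^{-\eta^2\langle k\rangle N/20}$. There are $4^N$ pairs, and $20\log4<30$.
\end{proof}

\section{Conclusion}

We have shown that the onset of stable synchronization and the onset of adversarial robustness are different events. For the frequency densities considered here, large Kuramoto populations remain completely controllable by arbitrarily small kicks up to a coupling strictly above $K_c$, while at strong coupling they resist every sufficiently small attack. Near onset, the asymmetry predicted for the gradient rule \cite{takemoto} is reversed when all rules are allowed. Permanent suppression has no minimum cost, whereas sustained enhancement below $K_c$ obeys a square-root limit.

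Several questions remain open. Our proof gives no numerical value for $K_1$, which may lie close to $K_c$, and no rates for $T$ and $N_0$ as $\epsilon\to0$. We do not know whether a single threshold separates the controllable and robust regimes. The attack requires knowledge of all phases and frequencies in a noiseless system, and phase noise would erode the stored pattern. Scale-free and small-world networks are not covered by Theorem~\ref{th:net}.

Within these limits, the results show that the robustness of a collective rhythm cannot be read from its order-parameter equation. It also depends on what can be stored in the oscillators that do not take part in the rhythm.

\begin{thebibliography}{99}
\bibitem{kuramoto} Y. Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence} (Springer, 1984).
\bibitem{strogatz} S. H. Strogatz, Physica D \textbf{143}, 1 (2000).
\bibitem{chiba} H. Chiba, Ergodic Theory Dynam. Systems \textbf{35}, 762 (2015).
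\bibitem{dietert} H. Dietert, J. Math. Pures Appl. \textbf{105}, 451 (2016).
\bibitem{dfg} H. Dietert, B. Fernandez, and D. G\'erard-Varet, Commun. Pure Appl. Math. \textbf{71}, 953 (2018).
\bibitem{df} H. Dietert and B. Fernandez, Proc. R. Soc. A \textbf{474}, 20180467 (2018).
\bibitem{tass} P. A. Tass, \textit{Phase Resetting in Medicine and Biology} (Springer, 1999).
\bibitem{rosenblum} M. Rosenblum and A. Pikovsky, Phys. Rev. E \textbf{70}, 041904 (2004).
\bibitem{tukhlina} N. Tukhlina, M. Rosenblum, A. Pikovsky, and J. Kurths, Phys. Rev. E \textbf{75}, 011918 (2007).
\bibitem{gjata} O. Gjata, M. Asllani, L. Barletti, and T. Carletti, Phys. Rev. E \textbf{95}, 022209 (2017).
\bibitem{nagahama} Y. Nagahama, K. Miyazato, and K. Takemoto, ``Adversarial control of synchronization in complex oscillator networks,'' arXiv:2506.02403.
\bibitem{takemoto} K. Takemoto, ``Analytical foundation for adversarial synchronization control in oscillator networks,'' arXiv:2605.14492.
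\bibitem{okeeffe} K. P. O'Keeffe, ``Learning to synchronize in minimum time,'' arXiv:2608.10354.
\bibitem{marvel} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{oa08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{oa09} E. Ott and T. M. Antonsen, Chaos \textbf{19}, 023117 (2009).
\bibitem{echo} E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, ``Echo phenomena in large systems of coupled oscillators,'' arXiv:0807.4499.
\bibitem{bcm} D. Benedetto, E. Caglioti, and U. Montemagno, ``Dephasing of Kuramoto oscillators in kinetic regime towards a fixed asymptotically free state,'' arXiv:1411.6304.
\bibitem{winfree} A. T. Winfree, \textit{The Geometry of Biological Time} (Springer, 1980).
\bibitem{ck} F. Colonius and W. Kliemann, \textit{The Dynamics of Control} (Birkh\"auser, 2000).
\bibitem{lancellotti} C. Lancellotti, Transport Theory Statist. Phys. \textbf{34}, 523 (2005).
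\bibitem{haryoo} S.-Y. Ha and S. W. Ryoo, ``Asymptotic phase-locking dynamics and critical coupling strength for the Kuramoto model,'' arXiv:2004.05252.
\bibitem{bronski} J. C. Bronski and L. Wang, J. Stat. Phys. \textbf{183}, 46 (2021).
\bibitem{gv} O. Gu\'edon and R. Vershynin, Probab. Theory Related Fields \textbf{165}, 1025 (2016).
\bibitem{tt} T. Tao and C. Thiele, ``Nonlinear Fourier analysis,'' arXiv:1201.5129.
\bibitem{gls} G. Gripenberg, S.-O. Londen, and O. Staffans, \textit{Volterra Integral and Functional Equations} (Cambridge University Press, 1990), Chap.~2.
\end{thebibliography}

\appendix

\section{Estimates for the M\"obius Flow}
\label{app:A}

Along Eq.~\eqref{eq:ric}, $\frac d{dt}|z|^2=-2y|z|^2+(1-|z|^2)\RE(\bar Vz)$. This gives the invariance of the disk and the identity
\begin{equation}
\RE(\bar Vz)=-\frac d{dt}\log(1-|z|^2)+\frac{2y|z|^2}{1-|z|^2}.
\label{eq:en}
\end{equation}
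Differentiating the flow with respect to the initial point gives
\begin{equation}
\dot c_1=(i\zeta-\bar Vc_0)c_1,\qquad c_2=-\frac{c_1}2\int_s^t\bar Vc_1\,dt'.
\label{eq:c12}
\end{equation}
Hence $\log[|c_1|/(1-|c_0|^2)]$ has derivative $-y(1+|c_0|^2)/(1-|c_0|^2)$, which proves Eq.~\eqref{eq:cn} for $n=1$. The coefficients $c_1,c_2,\dots$ of a M\"obius map form a geometric sequence. Its ratio has modulus less than one because the map is bounded on the disk. This proves Eq.~\eqref{eq:cn} for all $n\ge1$.

\begin{proof}[Proof of Lemma~\ref{le:mix}]
Moments with $l=0$ vanish, and those with $l<0$ follow by conjugation. For $l\ge1$, a moment is a finite sum of terms $\int hB\,d\omega$, where $h=h_ne^{i\nu\omega}$ and $B(\zeta)$ is the $n$th Taylor coefficient of $(M^\zeta_{0,t})^l$. This gives the formula for the order parameter.

Let $t>0$. By Eq.~\eqref{eq:cn}, $e^{-it\zeta}B$ is holomorphic in the upper half-plane and bounded independently of $V$ and $t$. Using a smooth cutoff, split $h=h'+h''$, with $\widehat{h'}$ supported in $(-\infty,t]$ and $\widehat{h''}$ in $[t-1,\infty)$. Then $h'e^{it\omega}$ belongs to the Hardy space $H^1$ of the upper half-plane, so $\int h'B=0$. Since $\hat h$ is a Schwartz function, $\|h''\|_{L^1}=O((1+t)^{-k})$. For $t<0$, use the lower half-plane.
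\end{proof}

For $s<t$ and a continuous field $V$, define
\begin{equation}
\mathcal L(\zeta)=\int_s^t\bar V(t')M^\zeta_{s,t'}(0)\,dt',\qquad\Lambda=\RE\mathcal L.
\label{eq:L}
\end{equation}
In the upper half-plane, $\Lambda$ is harmonic, bounded by $\int_s^t|V|$, and nonnegative by Eq.~\eqref{eq:en}. Duhamel's formula gives $yM^{iy}_{s,t'}(0)\to V(t')/2$ boundedly as $y\to\infty$, so $y\mathcal L(iy)\to\frac12\int_s^t|V|^2$. Letting $y\to\infty$ in the Poisson representation of $y\Lambda(iy)$ yields
\begin{equation}
\int_{\mathbb R}\Lambda\,d\omega=\frac\pi2\int_s^t|V|^2dt'.
\label{eq:pl}
\end{equation}
This is the classical nonlinear Plancherel identity \cite{tt}.

\begin{proof}[Proof of Lemma~\ref{le:small}]
Related global decay results were obtained by an energy method in Ref.~\cite{dietert}. Here we also need the endpoint $K=K_c$. Put $\chi(s)=\int_0^\infty e^{-ar}|V(s-r)|\,dr$, which bounds $|m(\zeta,s)|$ on $\Gamma$. By Eq.~\eqref{eq:forget},
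\begin{equation}
\Bigl|\G[V](t')-\int g\,M^\omega_{s,t'}(0)\,d\omega\Bigr|\le Ce^{-a(t'-s)}\chi(s).
\label{eq:Gapprox}
\end{equation}
Multiply $V=K\G[V]$ by $\bar V$, integrate over $[s,t]$, and use Eq.~\eqref{eq:pl}. This gives
\begin{equation}
\int\Bigl(1-\frac\pi2Kg\Bigr)\Lambda\,d\omega\le C\chi(s).
\label{eq:weight}
\end{equation}
For $K\le K_c$, the weight is nonnegative and is bounded away from zero on $|\omega|\ge r$, for every $r>0$. Therefore
\[
\frac\pi2\int_s^t|V|^2\le C_r+2r(t-s)\sup|V|.
\]
Fix $t$. Since $r$ is arbitrary, the mean of $|V|^2$ over $[s,t]$ tends to zero as $s\to-\infty$. The same is then true of $\chi$, so $\chi(s_n)\to0$ for some $s_n\to-\infty$. On the real axis, $\Lambda=-\log(1-|M^\omega_{s,t}(0)|^2)$. Equation~\eqref{eq:weight} thus forces $M^\omega_{s_n,t}(0)\to0$ in measure, and Eq.~\eqref{eq:Gapprox} gives $V(t)=0$.

Suppose the last assertion failed. After time shifts, there would be solutions on $(-\infty,0]$ with $K_n\to K_c$, $\sup|F_n|\to0$, and $|V_n(0)|$ bounded below. The functions $\G[V_n]$ are bounded and equicontinuous. A subsequence of $V_n$ would converge locally uniformly to a nonzero solution with $K=K_c$ and $F=0$, a contradiction.
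\end{proof}

\section{Slaving and Approach to Equilibrium}
\label{app:B}

Let $G(s)=\int_s^\infty\hat g$, and let $*$ denote convolution over $s\ge0$. Both $\hat g$ and $G$ are $O(e^{-as})$. By Eq.~\eqref{eq:duhamel},
\[
\G[V]=\tfrac12\hat g*V+\mathcal N_1,\qquad q=\tfrac12G*V+\mathcal N_2,
\]
where $\mathcal N_1$ and $\mathcal N_2$ collect the terms containing $\bar Vm^2$. With $\mathcal N=\mathcal N_1-\mathcal N_2$, Eq.~\eqref{eq:sc} gives
\begin{equation}
\frac V{K_c}+\frac12(G-\hat g)*V=q+F+\mu V+\mathcal N[V].
\label{eq:volt}
\end{equation}
The Laplace symbol of the left side is $(1+1/\lambda)D(\lambda)$, where
\[
D(\lambda)=\frac1{K_c}-\frac12\int_0^\infty e^{-\lambda s}\hat g(s)\,ds.
\]
For $\RE\lambda\ge0$, $\RE D$ equals $\pi/2$ times the Poisson integral of $g(0)-g$. It is therefore positive unless $\lambda=0$. Also $D(0)=0$ and
\[
D'(0)=\frac12\int\frac{g(0)-g(\omega)}{\omega^2}\,d\omega>0.
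\]
The symbol tends to $1/K_c$ at infinity, so it has no zero in $\RE\lambda\ge-b$ for some $b\in(0,a/4)$.

The Paley--Wiener theorem \cite{gls} states that a kernel in $L^1(\mathbb R_+)$ has a resolvent in $L^1(\mathbb R_+)$ if one plus its Laplace transform has no zero in the closed right half-plane. Applying it with the weight $e^{bs}$, we can invert Eq.~\eqref{eq:volt}:
\begin{equation}
V=\kappa*\bigl(q+F+\mu V+\mathcal N[V]\bigr).
\label{eq:inv}
\end{equation}
Here $\kappa$ is a real measure on $[0,\infty)$ with $\int e^{bs}|\kappa|(ds)<\infty$ and total mass $\kappa_0=1/D'(0)>0$.

Now let $V$ and $W$ be any fields bounded by $a/2$. On $\Gamma$, the difference of the corresponding functions $m$ solves a linear equation with damping at least $a/2$ and source at most $|V-W|$. It is therefore at most $C\|V-W\|_t$. Taking $W=0$ gives $|m|\le C\|V\|_t$. Since $\|\cdot\|_{t-s}\le e^{bs}\|\cdot\|_t$ and $3b<a$, we obtain at time $t$
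\begin{multline}
|\mathcal C[V]-\mathcal C[W]|+|\mathcal N[V]-\mathcal N[W]|\\
\le C(\|V\|_t+\|W\|_t)^2\|V-W\|_t.
\label{eq:lip}
\end{multline}

\begin{proof}[Proof of Lemma~\ref{le:slave}]
Put $B(t)=\|F\|_t+\delta\|V-W\|_t$, so that $B(t-s)\le e^{bs}B(t)$. Equations~\eqref{eq:slow} and~\eqref{eq:lip} give $|\dot d|\le CB$, and hence $|d(t-s)-d(t)|\le Ce^{bs}B(t)$. Subtracting Eq.~\eqref{eq:inv} for $W$ from that for $V$ gives
\[
|(V-W)(t-s)-\kappa_0d(t)|\le Ce^{bs}B(t).
\]
Multiply by $e^{-bs}$, take the supremum over $s$, and absorb the term containing $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:eq}]
We first show that every solution on $\mathbb R$ with $F=0$ converges to a constant as $t\to+\infty$. For $K\le K_c$ this is Lemma~\ref{le:small}. For $K$ slightly above $K_c$, all such solutions are small. For any two of them, Lemma~\ref{le:slave} and Eq.~\eqref{eq:slow} give $|V-W|\le C|d|$ and $|\dot d|\le C|d|$. Thus two solutions whose slow modes agree at one time coincide.

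The equation is invariant under rotation, time translation, and conjugation, and $q$ transforms in the same way as $V$. Rotate so that $q(0)$ is real. Then $V=\bar V$, and $q$ is real at all times. If $q(t_1)=q(t_2)$, then $V$ has period $t_2-t_1$. A continuous function that is not monotone takes equal values at arbitrarily close times. In that case $V$ would have arbitrarily small periods and be constant. So $q$ is monotone and converges. Comparing $V$ with its translates gives $|V(t)-V(t')|\le C|q(t)-q(t')|$, so $V$ converges too. The limit is a small constant solution, and hence has modulus $0$ or $v$.

Next let $f\in\mathcal P_g$ have a density. Let $V$ be the field of $S_tf$, extended by zero to $t<0$. Then $f^V(0)=f^0$. The difference $f-f^0$ can be approximated in $L^1$ by the patterns of Lemma~\ref{le:mix}, and transport preserves the $L^1$ norm. So all moments of $S_tf-f^V(t)$ tend to zero. In particular, $V-K\G[V]\to0$.

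The translates $V(t+\cdot)$ therefore have locally uniform limit points as $t\to\infty$, and all of these solve Eq.~\eqref{eq:sc} with $F=0$. The set of limit points is closed and translation invariant, so it contains a constant $x$. Along the corresponding times, $S_tf\to f^x$.

Finally, approximate a general $f\in\mathcal P_g$ by smoothing in $\theta$. Each approximation has an equilibrium in its orbit closure. The set of these equilibria is compact, so a subsequence converges.
\end{proof}

\section{Construction of the Echo}
\label{app:C}

We prove Theorem~\ref{th:echo}. Fix a real Schwartz function $\varphi$ with $\int\varphi^2=1$ and Fourier transform supported in $2\le|\omega|\le4$. Put $\Phi=\frac12G*\varphi$. Then $\Phi'=\varphi/K_c-\frac12\hat g*\varphi$, so by the definition of $\kappa$,
\begin{equation}
\kappa*(\Phi+\Phi')=\varphi.
\label{eq:phi}
\end{equation}
Define smooth functions $h_1,h_2$, supported in $1\le|\omega|\le4$, by
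\begin{equation}
\hat h_1(t)=\Phi'(t),\qquad\hat h_2(t)=\varphi'(t/2).
\end{equation}
Let $\alpha>0$ be small, and suppose that $K_c<K\le K_c+\alpha^6$. Then $\mu=O(\alpha^6)$ and $v=O(\alpha^3)$. Constants below depend only on $g$ and $\varphi$. For $|\beta|\le\alpha$, the pattern
\begin{equation}
\pi^{-1}\RE\bigl(\alpha h_1e^{-i\theta}+\beta h_2e^{-2i\theta}\bigr),
\label{eq:pattern}
\end{equation}
transported from time $0$ by a field $V$, has order parameter
\[
\mathcal F[V,\beta](t)=\int(\alpha h_1c_1+\beta h_2c_2)\,d\omega.
\]
By Lemma~\ref{le:mix}, $|\mathcal F|\le C\alpha(1+|t|)^{-21}$ for every $V$. For real $V$, both $\mathcal F$ and $\G[V]$ are real, by the symmetry $\omega\to-\omega$.

\textit{Step 1: a fixed point.} Put $T_0=\alpha^{-1/10}$ and take $T>T_0$. Consider real $V\in C[-T,T]$, extended by $v$ to $t<-T$, and $\beta\in[-\alpha,\alpha]$. Map $(V,\beta)$ to
\[
\Bigl(K\G[V]+K\mathcal F[V,\beta],\ \Pi\bigl(\beta-q[V](T)\bigr)\Bigr),
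\]
where $\Pi$ is the nearest-point projection onto $[-\alpha,\alpha]$. This map is continuous and compact on bounded sets, and its range is bounded. Schauder's theorem gives a fixed point. Its field solves Eq.~\eqref{eq:sc} on $(-\infty,T]$ with $F=\mathbf 1_{[-T,T]}\mathcal F$, and
\begin{equation}
\|F\|_t\le C\alpha(1+|t|)^{-21}.
\label{eq:Fdecay}
\end{equation}
By Lemma~\ref{le:small}, the parameter $\delta$ of Lemma~\ref{le:slave} tends to zero with $\alpha$, uniformly in $K$ and $T$.

\textit{Step 2: the past.} Let $d=q[V]-q[v]$, which vanishes at $-T$. Fix a time $t$ and put $x=v+\kappa_0d(t)$. Lemma~\ref{le:slave} gives $\|V-x\|_t\le C\|F\|_t+C\delta|d|$. Compare $V$ with the constant field $x$ in Eqs.~\eqref{eq:slow} and~\eqref{eq:lip}, and use $\mu\le Cv^2$. This gives
\[
\dot d=\mu x-\mathcal C[x]+O\bigl(\|F\|_t+\delta v^2|d|+|d|^3\bigr).
\]
The slow mode of a constant field is constant, which implies $\mathcal C[x]=x/K_c-\G[x]$. By Eq.~\eqref{eq:kur}, therefore,
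\[
\mu x-\mathcal C[x]=-(c_g+o(1))\,x(x+v)(x-v),
\]
where $o(1)\to0$ as $\alpha\to0$. If $|x-v|\le v/2$, this term has the sign of $-d$ and dominates the error $\delta v^2|d|$. Otherwise $v+|x|\le C|d|$, and both are $O(|d|^3)$. In either case,
\[
\frac d{dt}|d|\le C\|F\|_t+C|d|^3.
\]
For small $\alpha$, Eq.~\eqref{eq:Fdecay} and a continuity argument show that the cubic term is negligible up to time $T_0$. Together with Lemma~\ref{le:slave}, this yields
\begin{equation}
|d|+|V-v|\le
\begin{cases}
C\alpha(1+|t|)^{-20},&t\le0,\\
C\alpha,&0\le t\le T_0.
\end{cases}
\label{eq:past}
\end{equation}

\textit{Step 3: the pulse.} For $|t|\le T_0$ we have $c_0=O(\alpha T_0)$. Equation~\eqref{eq:c12} then gives $c_1=e^{i\omega t}(1+O(\alpha^2T_0^2))$ and
\begin{equation}
F(t)=\alpha\Phi'(t)-\frac\beta2\int_0^tV(s)\hat h_2(t+s)\,ds+O(\alpha^3T_0^2).
\label{eq:Fexp}
\end{equation}
In particular $F=\alpha\Phi'+O(\alpha^2)$ on this interval. For $t\le-T_0$, each of $F$, $q$, $\alpha\Phi$, and $\alpha\Phi'$ is $O(\alpha^3)$. For all $t\le T_0$, Eqs.~\eqref{eq:lip} and~\eqref{eq:past} show that $\mu V$, $\mathcal C[V]$, and $\mathcal N[V]$ are $O(\alpha^3)$.

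Integrating Eq.~\eqref{eq:slow} from $-T_0$ thus gives $q=\alpha\Phi+O(\alpha^2T_0)$ for all $t\le T_0$. By Eqs.~\eqref{eq:inv} and~\eqref{eq:phi}, it follows that $V=\alpha\varphi+O(\alpha^2T_0)$ there. Insert this into Eq.~\eqref{eq:Fexp} and integrate Eq.~\eqref{eq:slow} over $[-T_0,T_0]$:
\[
q(T_0)=-\frac{\alpha\beta}2\int_{\mathbb R}\int_0^t\varphi(s)\hat h_2(t+s)\,ds\,dt+O(\alpha^3T_0^3).
\]
We extended the outer integral to $\mathbb R$, which is allowed because $|t+s|\ge|t|$ and $\hat h_2$ decays rapidly. Now integrate in $t$ first. For $s>0$ the result is $\int_{2s}^\infty\hat h_2=-2\varphi(s)$. For $s<0$ it is $-\int_{-\infty}^{2s}\hat h_2=-2\varphi(s)$. Hence
\begin{equation}
q(T_0)=\alpha\beta+O(\alpha^{27/10}).
\label{eq:shift}
\end{equation}

\textit{Step 4: the future.} Apply Lemma~\ref{le:slave} with $W=0$. Since $\mu>0$, Eq.~\eqref{eq:slow} gives
\[
\frac d{dt}|q|\ge-C\|F\|_t-C|q|^3.
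\]
Suppose that $q(t_*)=0$ for some $t_*\in[T_0,T]$. The continuity argument of Step 2, run backward from $t_*$, gives
\begin{equation}
|q(t)|+|V(t)|\le C\alpha(1+t)^{-20},\qquad0\le t\le t_*.
\label{eq:future}
\end{equation}
In particular, $q(T_0)=O(\alpha^3)$.

If $\beta=\pm\alpha$, Eq.~\eqref{eq:shift} gives $\pm q(T_0)>\alpha^2/2$. Then $q$ has no zero in $[T_0,T]$, so $\pm q(T)>0$. This contradicts $\beta=\Pi(\beta-q(T))$. Therefore $|\beta|<\alpha$, and the fixed-point condition forces $q(T)=0$. So Eq.~\eqref{eq:future} holds on all of $[0,T]$.

Let $T\to\infty$. By equicontinuity, a subsequence converges to a pair $(V,\beta)$ with $V=K(\G[V]+\mathcal F[V,\beta])$ on $\mathbb R$ and
\begin{equation}
|V(t)-v\mathbf 1_{t<0}|\le C\alpha(1+|t|)^{-20}.
\label{eq:Vlimit}
\end{equation}

\textit{Step 5: positivity and limits.} Let $f(t)$ be the sum of $f^V(t)$ and the transported pattern~\eqref{eq:pattern}. It has marginal $g$, is transported by $V$, and has order parameter $V/K$. It remains to check that $f(0)\ge0$, since transport preserves positivity.

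Let $\IM\zeta>0$ and $|\zeta|\ge1$. Let $m_v$ be the fixed point of Eq.~\eqref{eq:ric} in the disk for the constant field $v$. It satisfies $|m_v|\le v/|\zeta|\le v$. The forward flow in the field $V$ does not increase hyperbolic distances, and its vector field at $m_v$ is $\frac12(V-v)(1-m_v^2)$. So the hyperbolic distance between $m(\zeta,t)$ and $m_v$ grows at a rate at most $C|V-v|$. This distance tends to zero as $t\to-\infty$. By Eq.~\eqref{eq:Vlimit}, $|m(\zeta,0)|\le C\alpha\le1/2$.

Passing to boundary values, $f^V(0)$ has density at least $g(\omega)/(6\pi)$ on $1\le|\omega|\le4$. The pattern is supported there and is $O(\alpha)$. Hence $f(0)\ge0$ for small $\alpha$, and $f$ solves Eq.~\eqref{eq:pde} in $\mathcal P_g$.

By Lemma~\ref{le:mix}, the moments of the pattern vanish as $t\to\pm\infty$. By Eq.~\eqref{eq:Vlimit}, $f^V(t)$ tends to $f^v$ as $t\to-\infty$ and to $f^0$ as $t\to+\infty$. Fix $\alpha$ small enough for all the steps and for $K_c+\alpha^6<K_0$. Theorem~\ref{th:echo} then holds with $K_1=K_c+\alpha^6$. \qed

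\section{The Square-Root Law}
\label{app:D}

We prove Theorem~\ref{th:sqrt}. By (K1) and (K2), it suffices to prove it for controls with $\gamma$ in place of $\epsilon$. The conversions change $R$ by $O(\epsilon)$, which is negligible compared with $\sqrt\epsilon$.

Fix $\sigma>0$ and an interval $[0,T]$. Along a controlled trajectory with field $V=KZ$, put
\begin{gather*}
z_j=e^{i\theta_j},\qquad w_j=M^{\omega_j+i\sigma}_{0,t}(0),\\
p_j=w_j\bar z_j,\qquad x_j=\frac{|w_j|^2}{1-|w_j|^2}.
\end{gather*}
The $|w_j|$ stay below a constant less than one, independent of $T$. Direct differentiation gives
\[
\dot p_j=-(\sigma+iu_j)p_j+\tfrac12(1-p_j)(V\bar z_j+\bar Vw_j),
\]
that is,
\begin{equation}
V\bar z_j=-\bar Vw_j-2\frac d{dt}\log(1-p_j)+\frac{2(\sigma+iu_j)p_j}{1-p_j}.
\label{eq:master}
\end{equation}
We also use the elementary identity
\begin{equation}
\Bigl|\frac{p_j}{1-p_j}-x_j\Bigr|=\sqrt{x_j(1+x_j)}\le x_j+\tfrac12.
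\label{eq:circle}
\end{equation}
Let $\mathcal L_j=\mathcal L(\omega_j+i\sigma)$, with $\mathcal L$ defined by Eq.~\eqref{eq:L} on $[0,T]$. By Eq.~\eqref{eq:en},
\begin{equation}
\RE\mathcal L_j=\log(1+x_j(T))+2\sigma\int_0^Tx_j\,dt.
\label{eq:reL}
\end{equation}
Let $P_\sigma$ be the Poisson kernel of the half-plane. The convolution of $P_\sigma$ with $g_N$ converges uniformly to its convolution with $g$, whose maximum is less than $g(0)$. For large $N$, the Poisson representation and Eq.~\eqref{eq:pl} therefore give
\begin{equation}
\frac1N\sum_j\RE\mathcal L_j\le\frac{K^2}{K_c}\int_0^TR^2dt.
\label{eq:sumL}
\end{equation}
The same bound holds for $\RE[\mathcal L_j/(1+\mathcal L_j)]$. Indeed, $\RE[\mathcal L/(1+\mathcal L)]$ is also bounded, nonnegative, and harmonic, and it has the same leading term at $i\infty$.

\textit{Upper bound.} Take real parts in Eq.~\eqref{eq:master} and use Eqs.~\eqref{eq:en} and~\eqref{eq:circle}:
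\[
\RE(V\bar z_j)\le-\frac d{dt}\log\bigl[(1+x_j)|1-p_j|^2\bigr]+\sqrt{\sigma^2+\gamma^2}\,(2x_j+1).
\]
The average of the left side over $j$ is $KR^2$, and the logarithm is bounded. Integrating and using Eqs.~\eqref{eq:reL} and~\eqref{eq:sumL} gives
\[
K\int_0^TR^2\le O(1)+\sqrt{1+\frac{\gamma^2}{\sigma^2}}\,\Bigl(\frac{K^2}{K_c}\int_0^TR^2+\sigma T\Bigr).
\]
Take $\sigma=\lambda\gamma$, with $\lambda$ so large that $K\sqrt{1+\lambda^{-2}}<K_c$. Then absorb the integral on the right and let $T\to\infty$.

\textit{Lower bound.} Let $\sigma=\gamma\le1$ and $T=\pi/\gamma$. Choose constants $|u_j|\le\gamma$ with $\theta_j(0)+(\omega_j+u_j)T\in2\pi\mathbb Z$. Modulo $2\pi$, we then have $\theta_j(T)=\IM\int_0^TV\bar z_j\,dt$.

Suppose that $|\mathcal L_j|\le1$. Equation~\eqref{eq:reL} bounds both $|w_j(T)|^2$ and $2\sigma\int x_j$ by $|\mathcal L_j|$, and it gives $|w_j(T)|^2\le1-e^{-1}$. By Eq.~\eqref{eq:circle}, $|p_j/(1-p_j)|\le2x_j+\sqrt{x_j}$. Integrate Eq.~\eqref{eq:master} and apply the Cauchy--Schwarz inequality, using $\sigma T=\pi$. This gives $|\theta_j(T)|\le C|\mathcal L_j|^{1/2}$ with an absolute constant $C$.

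Moreover, $\RE[\mathcal L_j/(1+\mathcal L_j)]\ge|\mathcal L_j|^2/(1+|\mathcal L_j|)^2$. By Markov's inequality, there is thus a constant $c'>0$, independent of $\gamma$ and $N$, with the following property. If $\int_0^TR^2\le c'$, then nine tenths of the phases $\theta_j(T)$ lie within $1/10$ of zero, so $R(T)>3/4$. For large $N$, the modulus of continuity of $R$ is uniform in $N$ and $\gamma$, as in Sec.~\ref{sec:finite}. Hence $R\ge1/2$ on an interval of fixed length ending at $T$.

In either case $\int_0^TR^2\ge c''$, with $c''>0$ independent of $\gamma$, $N$, and the initial phases. Repeating the construction on consecutive intervals gives a long-time mean of $R^2$ at least $c''\gamma/\pi$. \qed

\end{document}
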